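# Sharp Bounds for Sequential Decision Making Using Expert Advice with General Payoffs

Claude

*Autonomous unpublished manuscript*

Chung showed that, for any bounded payoff function, one can stay within $(\sigma_A\kappa_N+o(1))\sqrt T$ of the best of $N$ experts over $T$ rounds. Here $\kappa_N$ is the mean of a standard normal variable over its top $1/N$ fraction, and $\sigma_A$ is the standard deviation of a dominating random variable. We identify the quantity that should take the place of $\sigma_A$: the largest radius $\sigma_*$ of a set of tied best decisions. For every continuous payoff on compact sets and every $N\ge2$, the minimax net loss divided by $\sqrt T$ converges to a limit between $\sigma_*\mu_N$ and $\sigma_*\kappa_N$, where $\mu_N$ is the expected maximum of $N$ independent standard normals. Over this class of payoffs, neither constant can be improved for any $N$. Their ratio is at most $\sqrt2$ and is $1+O(1/\ln N)$. When the decision and outcome sets are finite, both bounds hold at every known horizon up to an additive $O(\ln N)$, with a constant depending only on the payoff. The upper bound comes from an explicit overvalue function.

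## 1 The Setup

We work in the model of Chung [9]. The decisions $\mathcal D$ and outcomes $\mathcal Y$ are compact subsets of Euclidean space, and the payoff $\phi:\mathcal D\times\mathcal Y\to\mathbb R$ is continuous with range $B=\max\phi-\min\phi>0$. For a distribution $Q$ on $\mathcal D$, write $\phi(Q,y)$ for the expected payoff.

There are $N\ge2$ experts and a known number $T$ of rounds. In round $t$ the experts announce distributions $Q_{1,t},\dots,Q_{N,t}$, we choose $Q_t$, and then $y_t$ is revealed. An opponent controls both the advice and the outcomes. We write $V^*_{T,N}$ for the minimax value of the *net loss*
$$\nu=\max_i\sum_{t=1}^T\phi(Q_{i,t},y_t)-\sum_{t=1}^T\phi(Q_t,y_t).$$

For a distribution $P$ on $\mathcal Y$, put
$$H(P)=\max_d \mathrm E_P\,\phi(d,Y),\qquad g_P(e)=H(P)-\mathrm E_P\,\phi(e,Y).$$
A decision $e$ with $g_P(e)=0$ is a *best reply* to $P$.

**Definition:** The *tie radius* $\sigma_*\geq 0$ of the game is given by
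$$\sigma_*^2=\max_{P,Q}\ \mathrm E_{Y\sim P}\big[\mathrm{Var}_{D\sim Q}\,\phi(D,Y)\big],$$
where $Q$ ranges over distributions on the best replies to $P$.

The maximum exists by weak compactness. Let $f$ and $F$ be the standard normal density and cdf, let $Z_1,\dots,Z_N$ be independent standard normals, and set
$$\mu_N=\mathrm E\max_iZ_i,\qquad \kappa_N=Nf\big(F^{-1}(1-1/N)\big).$$
Our main result is that every game satisfies
$$\sigma_*\mu_N\ \le\ \lim_{T\to\infty}\frac{V^*_{T,N}}{\sqrt T}\ \le\ \sigma_*\kappa_N ,\tag{1}$$
and that both constants are best possible for each $N$. If $\mathcal D$ and $\mathcal Y$ are finite, there is moreover a constant $C_\phi$ such that, for all $T$ and $N$,
$$\sigma_*\mu_N\sqrt T-7B(1+\ln N)\ \le\ V^*_{T,N}\ \le\ \sigma_*\kappa_N\sqrt T+C_\phi(1+\ln N).\tag{2}$$

## 2 Applications

We will return to the following games in section 6. The first three appear in [9].

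1. **$m$-ary prediction.** $\mathcal D=\mathcal Y=\{1,\dots,m\}$ with $m\ge 2$, and $\phi(d,y)=1_{\{d=y\}}$.

2. **The insurance game.** $\mathcal D=\mathcal Y=\{0,1\}$, with $\phi(0,y)=-a$ and $\phi(1,y)=-by$. The premium $a>0$ is smaller than the damage $b$.

3. **Signal prediction.** $\mathcal D=\mathcal Y=[-1,1]$ and $\phi(d,y)=-(y-d)^2$.

4. **Direction prediction.** $\mathcal D$ is the unit circle, $\mathcal Y$ consists of the three cube roots of unity, and $\phi(d,y)=\langle d,y\rangle$ is the cosine of the angular error. This game attains the upper bound in (1).

5. **Spherical betting.** $\mathcal D=\{d\in\mathbb R_+^m:|d|=1\}$, $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and $\phi(d,y)=d_y-\frac1m\sum_jd_j$. We buy tickets at fair prices under a Euclidean budget. As $m$ grows, these games approach the lower bound in (1).

## 3 Foundations

The closest earlier result is Chung's [9, Theorems 2 and 5]. He takes a mean zero variable $A$ that dominates $\phi(e,Y)-H(P)$ in the increasing convex order, for all $e$ and all $P$ in a "complete" class. From it he builds a strategy with net loss at most $(\sigma_A\kappa_N+o(1))\sqrt T$. Exponential weights guarantees $B\sqrt{T\ln N/2}$, which is asymptotically optimal for binary prediction with many experts [7, 8]. Both bounds can have the wrong leading constant for a given game. For suitably curved payoffs the net loss is $O(\ln N)$ [21], and [14] separates the orders $\ln N$ and $\sqrt{T\ln N}$ for classes of losses with binary outcomes. Abernethy et al. [2] showed that tied best replies lead to lower bounds of order $\sqrt T$.

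Finer results concern the standard game, in which the opponent assigns the experts' bounded gains directly. Its scaling limit is described in [13], and [16] gives bounds from heat potentials. Its exact constant has been found for $N\le5$ [10, 1, 4, 5]; see [6] for larger $N$. Rokhlin obtained a nonlinear Gaussian limit for sequential Rademacher complexity [19], and formally derived a limiting equation for general losses [20]. To our knowledge, these works do not give matching constants for a general payoff.

We use two tools from [9].

**Definition:** A function $V(t;x)$, with $0\le t\le T$ and $x\in\mathbb R^N$, is an *overvalue function* if $V(T;x)\ge\max_ix_i$ and, for all $t\geq1$, $x$ and $Q_1,\dots,Q_N$,
$$\min_Q\max_y\Big[V\big(t;(x_i+\phi(Q_i,y))_i\big)-\phi(Q,y)\Big]\le V(t-1;x).\tag{3}$$

**The $D^*(V)$ algorithm:** In round $t$, play a minimizing $Q$ in (3), with $x$ the vector of the experts' totals so far.

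Under this algorithm, $V$ minus our own total never increases. Hence $\nu\le V(0;0)$, which is Chung's Overvalue Theorem.

For convex $G$, the supremum over all advice of $\min_Q\max_y[G((x_i+\phi(Q_i,y))_i)-\phi(Q,y)]$ equals
$$\mathcal SG(x)=\sup_{P}\ \sup_{e_1,\dots,e_N\in\mathcal D}\Big[\mathrm E_P\,G\big((x_i+\phi(e_i,Y))_i\big)-H(P)\Big].\tag{4}$$
Indeed, the minimax theorem introduces $P$, and Jensen's inequality allows each $Q_i$ to be replaced by a decision drawn from it. The operator $\mathcal S$ is monotone. It preserves convexity and the identity $G(x+a\mathbf 1)=G(x)+a$. With $G_0(x)=\max_ix_i$, backward induction gives $V^*_{T,N}=\mathcal S^TG_0(0)$.

Our estimates involve three functions on $[0,1]$:
$$I(p)=f(F^{-1}(p)),\qquad h(p)=-p\ln p-(1-p)\ln(1-p),\qquad q(p)=p(1-p).$$
All three are concave, symmetric about $1/2$, and zero at the endpoints. They satisfy $I''=-1/I$ and $h''=-1/q$, and we have $\kappa_N=NI(1/N)$. The use of $I$ to control martingales in $[0,1]$ goes back to Mertens and Zamir [17].

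**Lemma 1** *For $0<p<1$:*

*(a) $q(p)\le I(p)\le p\sqrt{2\ln(1/p)}$ and $I(p)^2\le4q(p)h(p)$.*

*(b) If $J$ is $I$ or $q$, and $p+u\in[0,1]$, then $|J(p+u)-J(p)|\le J(p)|u|/q(p)$.*

**Proof.** Since $I<1/2$, we have $(I-q)''=2-1/I<0$, so $I\ge q$. Next, $I(p)/p$ is the mean of a standard normal over its upper tail of probability $p$. Jensen's inequality gives $pe^{\lambda I(p)/p}\le e^{\lambda^2/2}$, and we take $\lambda=I(p)/p$. For $p\le1/2$ it follows that $I^2\le2p^2\ln(1/p)\le4qh$. Symmetry covers $p>1/2$.

For $u>0$, concavity and nonnegativity give
$$J(p)\Big(1-\frac u{1-p}\Big)\le J(p+u)\le J(p)\Big(1+\frac up\Big).$$
The case $u<0$ is symmetric, and $q\le\min(p,1-p)$. ∎

As in [9], let $\mathrm U[\alpha;S]$ be the integral of the quantile function of $S$ over $[1-\alpha,1]$. It bounds $\mathrm E[\pi S]$ for every $[0,1]$-valued $\pi$ of mean $\alpha$, and $\mathrm U[\alpha;Z_1]=I(\alpha)$. For independent copies $S_i$ of an integrable $S$, integration by parts gives
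$$\mathrm E\max_{i\le N}S_i=N\int_0^1\mathrm U[\alpha;S]\,(N-1)(1-\alpha)^{N-2}\,d\alpha.\tag{5}$$
The weight $(N-1)(1-\alpha)^{N-2}$ is a probability density with mean $1/N$. Jensen's inequality, Lemma 1 and a direct calculation now give
$$\mu_N\le\kappa_N\le\sqrt{2\ln N}\le1+\ln N,\qquad Nh(1/N)\le1+\ln N.\tag{6}$$

## 4 Finding Sharper Overvalue Functions

A single dominating variable $A$ gives away two things. It charges for fluctuations shared by all the experts, although these do not affect who is best. It also dominates entire distributions, although only variances matter in the limit. We remove the shared part with a baseline, and we ask only for a variance bound.

**Definition:** A pair $(\sigma,K)$ with $0\le\sigma\le B/2$ and $K\ge0$ is *admissible* if every $P$ has a continuous *baseline* $c:\mathcal Y\to[\min\phi,\max\phi]$ such that
$$\sqrt{\mathrm{Var}_P\big(\phi(e,Y)-c(Y)\big)}\le\sigma+\sqrt{Kg_P(e)}\qquad\text{for all }e\in\mathcal D.\tag{7}$$

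A constant baseline shows that $(B/2,0)$ is always admissible. For $\sigma=0$, (7) is a form of the Bernstein condition of [3].

**Theorem 1** *Let $(\sigma,K)$ be admissible, let $\beta=B+K/2$, and let $\mathbb P_N$ be the probability simplex. Then*
$$V_{\sigma,K}(t;x)=\max_{p\in\mathbb P_N}\sum_{i=1}^N\Big[p_ix_i+\sigma\sqrt{T-t}\;I(p_i)+\beta h(p_i)\Big]\tag{8}$$
*is an overvalue function. Consequently the $D^*(V_{\sigma,K})$ algorithm guarantees*
$$\nu\le\sigma\kappa_N\sqrt T+(B+K/2)(1+\ln N).$$

The form of (8), a maximum over the simplex of a sum of one-dimensional terms, is Chung's. The entropy term has a weight that does not change with time, so it is paid for only once. Nevertheless, its curvature absorbs both the non-Gaussian error and the term $\sqrt{Kg_P}$ in every round. The next lemma makes this precise. Write $R_s=sI+\beta h$.

**Lemma 2** *Let $s,g\ge0$ and $r=\sqrt{s^2+\sigma^2}$. Suppose that $\mathrm E\xi=0$, $|\xi|\le2B$ and $\sqrt{\mathrm E\xi^2}\le\sigma+\sqrt{Kg}$. Then every $[0,1]$-valued random variable $\pi$ with mean $p$ satisfies*
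$$\mathrm E[\pi\xi+R_s(\pi)]\le R_r(p)+gp.$$

**Proof.** If $p\in\{0,1\}$, the left side is zero. Otherwise write $I,q$ for $I(p),q(p)$, and set $\rho=s/I+\beta/q$. By Lemma 1(b),
$$-R_s''(p+u)\ge\frac{\rho}{1+|u|/q}.$$
Integrating twice, with $\chi(z)=(1+z)\ln(1+z)-z$, gives
$$R_s(p+u)\le R_s(p)+R_s'(p)u-\rho q^2\chi(|u|/q).$$
We use the two elementary inequalities behind the Bennett and Bernstein bounds:
$$za-\chi(z)\le e^a-1-a\le\frac{a^2}{2(1-a/3)}\qquad(z\ge0,\ 0\le a<3).$$
Take $z=|u|/q$ and $a=|\xi|/(\rho q)\le2B/\beta\le2$. This yields
$$u\xi-\rho q^2\chi(|u|/q)\le\frac{\xi^2}{\Theta},\qquad \Theta=2\rho-\frac{4B}{3q}=\frac{2s}I+\frac{2B/3+K}q .$$
Set $u=\pi-p$. Both $u$ and $\xi$ have mean zero, so
$$\mathrm E[\pi\xi+R_s(\pi)]\le R_s(p)+\mathrm E\xi^2/\Theta .$$
Since $q\le I$ and $r-s\le\sigma\le2B/3$, we have $\Theta\ge(r+s)/I+K/q$. Since $\sigma^2=(r+s)(r-s)$, the Cauchy–Schwarz inequality gives
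$$\big(\sigma+\sqrt{Kg}\big)^2\le\Big(\frac{r+s}I+\frac Kq\Big)\big((r-s)I+gq\big).$$
Therefore $\mathrm E\xi^2/\Theta\le(r-s)I+gp$. ∎

**Proof of Theorem 1.** Write $V=V_{\sigma,K}$. It is convex in $x$, and taking $p$ to be a vertex shows that $V(T;x)\ge\max_ix_i$. We check (3) through (4).

Fix $P$ and $e_1,\dots,e_N$. Let $c$ be the baseline for $P$, let $g_i=g_P(e_i)$, and let $\xi_i$ be $\phi(e_i,Y)-c(Y)$ minus its mean. Then $|\xi_i|\le2B$ and
$$\phi(e_i,Y)-H(P)=\xi_i-g_i+\big(c(Y)-\mathrm Ec(Y)\big).$$
Let $\pi=\pi(Y)$ be the maximizer in (8) at time $t$ and position $(x_i+\phi(e_i,Y))_i$. It is unique by strict concavity, and hence continuous in $Y$. Put $p=\mathrm E\pi\in\mathbb P_N$.

Because $\sum_i\pi_i=1$, the shared term $c(Y)-\mathrm Ec(Y)$ contributes zero in expectation. With $s=\sigma\sqrt{T-t}$ and $r=\sigma\sqrt{T-t+1}$, Lemma 2 gives
$$\begin{aligned}\mathrm E\,V\big(t;(x_i+\phi(e_i,Y))_i\big)-H(P)&=\sum_i\Big(p_ix_i-p_ig_i+\mathrm E[\pi_i\xi_i+R_s(\pi_i)]\Big)\\&\le\sum_i\big(p_ix_i+R_r(p_i)\big)\le V(t-1;x).\end{aligned}$$
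Finally, concavity gives $V(0;0)=\sigma\kappa_N\sqrt T+\beta Nh(1/N)$, and (6) applies. ∎

We next determine how small $\sigma$ can be. Let $\|Q-Q'\|_P$ be the standard deviation of $\phi(Q,Y)-\phi(Q',Y)$ under $P$. This is a Hilbert seminorm, and we identify decisions with point masses.

**Theorem 2** *The infimum of $\sigma$ over admissible pairs is $\sigma_*$. If $\mathcal D$ and $\mathcal Y$ are finite, then $(\sigma_*,K)$ is admissible for some finite $K$.*

**Proof.** *No smaller value is possible.* Let $P,Q$ attain $\sigma_*$, let $c$ satisfy (7), and put $k=H(P)-\mathrm Ec(Y)$. Then
$$\sigma_*^2\le\mathrm E_D\mathrm E_Y\big(\phi(D,Y)-c(Y)-k\big)^2\le\sigma^2 .$$
In particular $\sigma_*\le B/2$.

*Every $\sigma\in(\sigma_*,B/2]$ is possible.* Define
$$\mathcal V(P,Q)=\mathrm E_{D\sim Q}\|D-Q\|_P^2=\tfrac14\mathrm E\big(\phi(D,Y)-\phi(D',Y)-\phi(D,Y')+\phi(D',Y')\big)^2,$$
where $D,D'\sim Q$ and $Y,Y'\sim P$ are independent. This function is jointly weakly continuous. It is Lipschitz in $P$ for total variation, uniformly in $Q$. When $Q$ is carried by best replies to $P$, it equals the expression defining $\sigma_*^2$.

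Suppose $Q$ maximizes $\mathcal V(P,\cdot)$ among distributions on a compact set $E\subseteq\mathcal D$. For $e\in E$,
$$\mathcal V\big(P,(1-\epsilon)Q+\epsilon e\big)=(1-\epsilon)\mathcal V(P,Q)+\epsilon(1-\epsilon)\|e-Q\|_P^2.$$
Letting $\epsilon\downarrow0$ gives
$$\max_{e\in E}\|e-Q\|_P^2\le\mathcal V(P,Q).\tag{9}$$

By compactness, there is $\delta>0$ such that $\mathcal V(P,Q)\le\sigma^2$ whenever $\int g_P\,dQ\le\delta$. Apply (9) with $E=\{g_P\le\delta\}$, and take $c=\phi(Q,\cdot)$. The left side of (7) is at most $\sigma$ on $E$ and at most $B$ elsewhere. So $K=B^2/\delta$ works.

*Finite games.* We first claim that there is a constant $L$ such that, for all $P$ and all nonempty $E\subseteq\mathcal D$,
$$\max_{Q\text{ on }E}\mathcal V(P,Q)\le\sigma_*^2+L\max_{e\in E}g_P(e).\tag{10}$$
There are finitely many $E$, so fix one. Let $\Pi$ be the polytope of distributions to which every member of $E$ is a best reply. If $\Pi$ is empty, then $\max_Eg_P$ is bounded away from zero, and (10) follows. Otherwise we use Hoffman's bound [15]: the distance to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation. Thus $P$ is within a constant multiple of $\max_Eg_P$ of $\Pi$. On $\Pi$ the left side of (10) is at most $\sigma_*^2$, so the Lipschitz property proves the claim.

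Now fix $P$, and order the decisions $e_1,\dots,e_n$ so that their gaps satisfy $0=g_1\le\dots\le g_n$. Put
$$\ell_j=\sigma_*^2+Lg_j,\qquad A_j(Q)=\max_{i\le j}\|e_i-Q\|_P^2.$$
By (9) and (10), $\min_QA_j(Q)\le\ell_j$. We construct $Q_n,\dots,Q_1$ with
$$A_j(Q_j)\le\ell_j,\qquad\|Q_j-Q_{j+1}\|_P^2\le\ell_{j+1}-\ell_j .$$
Let $Q_n$ minimize $A_n$. If $A_j(Q_{j+1})\le\ell_j$, take $Q_j=Q_{j+1}$.

Otherwise, consider the segment from a minimizer of $A_j$ to $Q_{j+1}$, parametrized by distance $u\in[0,u_2]$. Along it, $A_j-u^2$ is a maximum of affine functions with nonnegative right derivative at $0$, so it is nondecreasing. Let $Q_j$, at distance $u_1$, be a point where $A_j=\ell_j$. Then
$$(u_2-u_1)^2\le u_2^2-u_1^2\le A_j(Q_{j+1})-\ell_j\le\ell_{j+1}-\ell_j,$$
as required. The triangle inequality now gives
$$\|e_j-Q_1\|_P\le\sqrt{\ell_j}+\sum_{i<j}\sqrt{\ell_{i+1}-\ell_i}\le\sigma_*+n\sqrt{Lg_j}.$$
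So (7) holds with $c=\phi(Q_1,\cdot)$ and $K=n^2L$. ∎

Theorems 1 and 2 give the upper bound in (2).

We turn to computation. The maximizer in (8) solves
$$x_i-\sigma\sqrt{T-t}\,F^{-1}(p_i)-\beta\ln\frac{p_i}{1-p_i}=k\quad(1\le i\le N),\qquad\sum_ip_i=1.$$
These equations are monotone and can be solved by nested bisection. In a finite game, a round then requires $|\mathcal Y|$ evaluations of (8) and one linear program.

Computing $\sigma_*$ itself may be expensive, but the following variant never needs it.

**The self-tuning algorithm:** Fix $K$, let $\epsilon=B/(2\lceil\sqrt T\rceil)$, and start with $\hat\sigma=0$. In each round, raise $\hat\sigma$ in steps of $\epsilon$ until (3) holds for $V_{\hat\sigma,K}$ at the current totals and advice. Then play the minimizing $Q$.

**Theorem 3** *For every $\sigma$ such that $(\sigma,K)$ is admissible, the self-tuning algorithm guarantees*
$$\nu\le\sigma\kappa_N\sqrt T+\tfrac12(3B+K)(1+\ln N).$$
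*With $K=BT^{1/4}$, it guarantees $\nu\le(\sigma_*\kappa_N+o(1))\sqrt T$ as $T\to\infty$, for each fixed game and $N$.*

**Proof.** By Theorem 1, $\hat\sigma$ never passes the first multiple of $\epsilon$ that is at least $\sigma$. This multiple is at most $B/2$ and at most $\sigma+\epsilon$.

Consider $V_{\hat\sigma,K}$ minus our own total. It starts at no more than $\beta(1+\ln N)$, and playing a round does not increase it. Each raise increases it by at most $\epsilon\kappa_N\sqrt T$, because $\sum_iI(p_i)\le\kappa_N$. Hence
$$\nu\le(\sigma+\epsilon)\kappa_N\sqrt T+\beta(1+\ln N),$$
and (6) gives the first claim. The second follows from Theorem 2, since increasing $K$ preserves admissibility. ∎

## 5 Performance Considerations

To see how little room is left, we need a converse to Lemma 2. For $M>0$, put $L_s=\max(sI-6Mh,0)$.

**Lemma 3** *Let $\xi$ have mean zero and variance $v$, with $|\xi|\le M$. For $s\ge0$, put $r=\sqrt{s^2+v}$ and*
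$$w(p)=\Big(\frac r{I(p)}+\frac M{q(p)}\Big)^{-1},\qquad w(0)=w(1)=0.$$
*Then, for every $p\in[0,1]$, the variable $\pi=p+w(p)\xi$ lies in $[0,1]$ and*
$$\mathrm E[\pi\xi+L_s(\pi)]\ge L_r(p).$$

**Proof.** We have $|w\xi|\le q$, so $\pi\in[0,1]$. Since $\mathrm E[\pi\xi]=wv\ge0$, we may assume $L_r(p)>0$, that is, $rI>6Mh$.

Let $\theta=Mw/q$, so that $1-\theta=rw/I$. By Lemma 1(a),
$$\frac\theta{1-\theta}=\frac{MI}{rq}<\frac{I^2}{6qh}\le\frac23,$$
so $\theta<1/2$. Since $|\pi-p|\le\theta q$, Taylor's theorem and Lemma 1(b) give
$$\mathrm EI(\pi)\ge I-\frac{w^2v}{2(1-\theta)I}=I-\frac{wv}{2r},$$
$$6M\big(h-\mathrm Eh(\pi)\big)\ge\frac{3Mw^2v}{(1+\theta)q}=\frac{3\theta\, wv}{1+\theta}\ge\frac{\theta\, wv}{1-\theta}.$$
Thus $\mathrm E[\pi\xi+L_s(\pi)]$ exceeds $sI-6Mh$ by at least
$$wv\Big(1-\frac s{2r}+\frac\theta{1-\theta}\Big)\ge\frac{wv}{1-\theta}\Big(1-\frac s{2r}\Big)=\frac{vI}r\Big(1-\frac s{2r}\Big)\ge\frac{vI}{r+s}=(r-s)I.\qquad∎$$

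**Theorem 4** *For every game and all $T$ and $N$,*
$$V^*_{T,N}\ge\sigma_*\mu_N\sqrt T-7B(1+\ln N).$$

**Proof.** We use random experts, as in [7, 9]. Let $P,Q$ attain $\sigma_*$. Draw all outcomes $Y_t$ from $P$ and all advice $D_{i,t}$ from $Q$, independently. Our expected payoff per round is at most $H(P)=\mathrm E\phi(Q,Y)$. Therefore
$$V^*_{T,N}\ge\mathrm E\max_iS_i,\qquad S_i=\sum_t\xi_{i,t},\quad\xi_{i,t}=\phi(D_{i,t},Y_t)-\phi(Q,Y_t).$$

Condition on the outcomes. The $S_i$ are then independent and identically distributed. The terms $\xi_{1,t}$ are independent, centered and bounded by $B$, with variances $v_t=\mathrm{Var}_D\,\phi(D,Y_t)$. Put $s_t^2=\sum_{u>t}v_u$.

Start from $\pi_0=\alpha$, and obtain $\pi_t$ from $\pi_{t-1}$ by Lemma 3, with $M=B$, $s=s_t$ and $\xi=\xi_{1,t}$. Then $\pi_t$ is a martingale, and
$$\pi_t\sum_{u\le t}\xi_{1,u}+L_{s_t}(\pi_t)$$
is a submartingale. Since $L_0=0$,
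$$\mathrm U[\alpha;S_1]\ge\mathrm E[\pi_TS_1]\ge s_0I(\alpha)-6Bh(\alpha).$$
Insert this in (5), and apply Jensen's inequality to $h$. The conditional expectation of $\max_iS_i$ is at least $s_0\mu_N-6B(1+\ln N)$.

It remains to average over the outcomes. The variable $s_0^2$ has mean $T\sigma_*^2$ and variance at most $TB^2\sigma_*^2$. If $\sigma_*>0$, then
$$\mathrm E\big|s_0-\sigma_*\sqrt T\big|\le\frac{\mathrm E|s_0^2-T\sigma_*^2|}{\sigma_*\sqrt T}\le B.$$
So $\mathrm Es_0\ge\sigma_*\sqrt T-B$, which is also true when $\sigma_*=0$. Now use $\mu_N\le1+\ln N$. ∎

This completes the proof of (2). We next identify the limit in (1). For a compact set $\Gamma$ of $N\times N$ covariance matrices, let
$$\mathcal E(\Gamma)=\sup\ \mathrm E\max_i\Big(\int_0^1C_t^{1/2}\,dW_t\Big)_i ,$$
where $W$ is standard Brownian motion in $\mathbb R^N$ and $C$ ranges over progressively measurable $\Gamma$-valued processes.

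We use Peng's central limit theorem [18], together with the representation of its limit in [12], in the following form. Let $\mathcal M$ be a family of mean zero laws on a bounded subset of $\mathbb R^N$, whose covariance matrices form a compact set $\Gamma$. Put $\mathcal TG(x)=\sup_{\lambda\in\mathcal M}\int G(x+\xi)\,\lambda(d\xi)$. Then
$$\mathcal T^TG_0(0)/\sqrt T\longrightarrow\mathcal E(\Gamma).\tag{11}$$

Let $\Gamma_\delta$ be the set of covariance matrices of $(\phi(e_i,Y))_{i\le N}$ under $P$, over all $P$ and $e_1,\dots,e_N$ with every $g_P(e_i)\le\delta$. Let $\Delta$ be the largest value of $\|e-e'\|_P$ over all $P$ and all pairs of best replies to $P$.

**Theorem 5** *For every game and every $N$, the limit $c_N=\lim_{T}V^*_{T,N}/\sqrt T$ exists and equals $\mathcal E(\Gamma_0)$. It satisfies*
$$\sigma_*\mu_N\le c_N\le\min\big\{\sigma_*\kappa_N,\ \Delta\mu_N/\sqrt2\big\}.$$

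**Proof.** Let $\mathcal T_\delta$ be the operator $\mathcal T$ for the centered versions of the vectors defining $\Gamma_\delta$. Restricting (4) to best replies gives $V^*_{T,N}\ge\mathcal T_0^TG_0(0)$.

For $\delta>0$, put $\eta=2\delta/B^2$ and $\Lambda(z)=\eta^{-1}\ln\sum_i\exp(\eta z_i)$. We show by induction on $n$ that
$$\mathcal S^nG_0(x+z)\le\mathcal T_\delta^nG_0(x)+\Lambda(z)\qquad\text{for all }x,z.\tag{12}$$
The case $n=0$ is clear. Given $P$ and $e_1,\dots,e_N$, let $e_i'=e_i$ if $g_P(e_i)\le\delta$, and otherwise let $e_i'$ be a best reply. Write
$$\phi(e_i,Y)-H(P)=\xi_i+\zeta_i,\qquad\xi_i=\phi(e_i',Y)-\mathrm E\phi(e_i',Y).$$
In the first case, $\zeta_i$ is a nonpositive constant. In the second, $|\zeta_i|\le B$ and $\mathrm E\zeta_i<-\delta$, so Hoeffding's lemma gives $\mathrm E\exp(\eta\zeta_i)\le\exp(-\eta\delta+\eta^2B^2/2)=1$. By Jensen's inequality, $\mathrm E\Lambda(z+\zeta)\le\Lambda(z)$. Applying (12) at $x+\xi$ and $z+\zeta$ and taking expectations completes the induction.

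Taking $x=z=0$ and using (11), we find that all limit points of $V^*_{T,N}/\sqrt T$ lie between $\mathcal E(\Gamma_0)$ and $\mathcal E(\Gamma_\delta)$.

By compactness, $\Gamma_\delta\to\Gamma_0$ in Hausdorff distance as $\delta\downarrow0$. Given $\epsilon>0$ and a small enough $\delta$, every $\Gamma_\delta$-valued process can therefore be rounded to a finite subset of $\Gamma_0$, changing $C_t^{1/2}$ by at most $\epsilon$ in Frobenius norm. The Itô isometry gives $\mathcal E(\Gamma_\delta)\le\mathcal E(\Gamma_0)+\epsilon$. So the limit is $\mathcal E(\Gamma_0)$, and Theorems 1, 2 and 4 give (1).

For the last bound we use the heat potential, as in [16]. Fix $a>\Delta$ and let
$$u(t,x)=\mathrm E\max_i\big(x_i+a\sqrt{(1-t)/2}\,Z_i\big).$$
For $t<1$, the derivative $u_i$ is the probability that coordinate $i$ is largest. Hence $u_{ij}\le0$ for $i\ne j$, and $\sum_ju_{ij}=0$. Also $u_t=-\frac{a^2}4\sum_iu_{ii}$. For $C\in\Gamma_0$ we have $C_{ii}+C_{jj}-2C_{ij}\le\Delta^2$, and so
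$$u_t+\tfrac12\sum_{i,j}C_{ij}u_{ij}=\tfrac12\sum_{i<j}(-u_{ij})\big(C_{ii}+C_{jj}-2C_{ij}-a^2\big)\le0.$$
Itô's formula gives $\mathcal E(\Gamma_0)\le u(0,0)=a\mu_N/\sqrt2$. Let $a\downarrow\Delta$. ∎

In particular, the net loss is of order $\sqrt T$ exactly when $\sigma_*>0$. For two experts, a constant process attains the last bound, so $c_2=\Delta/\sqrt{2\pi}$ in every game. We do not have a closed form for $c_N$ in general, but the interval in (1) is short:

| $N$ | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $\mu_N$ | 0.564 | 1.539 | 2.508 | 3.241 |
| $\kappa_N$ | 0.798 | 1.755 | 2.665 | 3.367 |
| $\sqrt{2\ln N}$ | 1.177 | 2.146 | 3.035 | 3.717 |

Let $z_N=F^{-1}(1-1/N)$, and let $\gamma$ be Euler's constant. The classical expansions of the normal tail and the normal maximum (see [11]) are $\kappa_N=z_N+(1+o(1))/z_N$ and $\mu_N=z_N+(\gamma+o(1))/z_N$. Hence, as $N\to\infty$,
$$\frac{\kappa_N}{\mu_N}=1+\frac{1-\gamma+o(1)}{2\ln N},\qquad c_N=\sigma_*\Big(\sqrt{2\ln N}-\frac{\ln\ln N+O(1)}{2\sqrt{2\ln N}}\Big),$$
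where the $O(1)$ term is bounded uniformly over all games.

Our upper constant is never worse than Chung's. His theorem and ours together give $\sigma_*\mu_N\le\sigma_A\kappa_N$ for all $N$, and letting $N\to\infty$ shows that $\sigma_*\le\sigma_A$.

## 6 Examples: Prediction, Insurance, and the Extreme Cases

**$m$-ary prediction.** Taking $P$ and $Q$ uniform on the same two letters shows that $\sigma_*=B/2=1/2$. Theorem 1 gives
$$\nu\le\tfrac12\kappa_N\sqrt T+1+\ln N$$
for all $m$, $T$ and $N$. The same bound holds for every payoff with values in $[0,1]$, including the standard game. For $m=2$ the leading constant agrees with Chung's. For $m=3$ his minimal dilation already has variance $5/18$, where we have $1/4$.

**The insurance game.** The two decisions tie only when $P\{Y=1\}=a/b$. The best $Q$ is uniform, so
$$\sigma_*^2=\tfrac14\Big[\big(1-\tfrac ab\big)a^2+\tfrac ab(b-a)^2\Big]=\tfrac14a(b-a).$$
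Chung's complete class must contain a maximizer of $\mathrm E_P\,\psi(Y)-H(P)$ for every $\psi$. For $\psi=\frac12(\phi(0,\cdot)+\phi(1,\cdot))$, the tying distribution is the only maximizer. Hence $\sigma_A^2\ge\mathrm{Var}(bY)=a(b-a)$, and our constant is at most half of his for every $N$.

Exponential weights, tuned to the largest payoff difference within a round, has $\frac12\max(a,b-a)$ in place of $\sigma_*$ in its guarantee. This is larger by an unbounded factor as $a/b\to0$.

**Signal prediction.** Take $c=\phi(\mathrm EY,\cdot)$. Then $g_P(e)=(e-\mathrm EY)^2$, and $(0,4)$ is admissible. So Theorem 1 includes the familiar order $\ln N$ for this game. Conversely, if $N=2^T$ experts list all sign sequences and the outcomes are fair signs, the expected net loss is at least $\log_2N$. Thus the additive term in Theorem 1 cannot be made $o(\ln N)$ in general. The same is true in Theorem 4 when $\sigma_*>0$: use $V^*_{T,N}\le BT$, with $T$ a small multiple of $\ln N$.

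The last two games show that (1) is sharp.

**Theorem 6** *In direction prediction, $\sigma_*=1/\sqrt2$, and for all $T$ and $N$,*
$$\big|V^*_{T,N}-\sigma_*\kappa_N\sqrt T\big|\le6(1+\ln N).$$

**Proof.** Given $P$, let $a=\mathrm EY$ and $\tau=|a|$, so that $g_P(e)=\tau-\langle e,a\rangle$. In complex notation $Y^2=\bar Y$, so for every vector $z$,
$$\mathrm E\langle z,Y\rangle^2=\tfrac12\big(|z|^2+\mathrm{Re}(\bar z^2\,\mathrm EY^2)\big)\le\tfrac12(1+\tau)|z|^2.$$
Take $c(y)=\langle a,y\rangle$. Since $|e-a|^2=(1-\tau)^2+2g_P(e)$, the variance in (7) is at most $\frac12+2g_P(e)$. Thus $(1/\sqrt2,2)$ is admissible, and Theorem 1 gives the upper bound with $\beta=3$.

Under the uniform $P$, we have $H(P)=0$, and every $\langle e,Y\rangle$ has mean zero and variance $1/2$. Taking $Q$ uniform on two opposite directions shows that $\sigma_*=1/\sqrt2$.

For the lower bound, take $M=1$ and $s_n=\sqrt{n/2}$, and define
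$$\Psi_n(x)=\max_{p\in\mathbb P_N}\sum_i\big[p_ix_i+L_{s_n}(p_i)\big].$$
Then $\Psi_0=G_0$. We show that $\mathcal S\Psi_n\ge\Psi_{n+1}$.

Let $p$ attain $\Psi_{n+1}(x)$, and let $w$ be as in Lemma 3 with $r=s_{n+1}$. The function $w$ is symmetric about $1/2$. It is also subadditive, because
$$\frac{w(u)}u=\Big(\frac{ru}{I(u)}+\frac1{1-u}\Big)^{-1}$$
is nonincreasing. So the numbers $w_i=w(p_i)$ satisfy
$$w_i=w(1-p_i)\le\sum_{j\ne i}w_j .$$
It follows that there are unit vectors $e_i$ with $\sum_iw_ie_i=0$. To see this, let $w_1$ be the largest. The length of $\sum_{j>1}w_je_j$ is at least $w_1$ when the vectors are aligned. It is at most $w_1$ when they lie on a line with greedily chosen signs. By continuity it equals $w_1$ for some choice, and $e_1$ can then cancel the sum.

Let the experts advise these directions, and let $Y$ be uniform. Put $\xi_i=\langle e_i,Y\rangle$ and $\pi_i=p_i+w_i\xi_i$. Then $\pi\in\mathbb P_N$ for every outcome, so Lemma 3 gives
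$$\mathcal S\Psi_n(x)\ge\sum_i\mathrm E\big[\pi_i(x_i+\xi_i)+L_{s_n}(\pi_i)\big]\ge\sum_i\big[p_ix_i+L_{s_{n+1}}(p_i)\big]=\Psi_{n+1}(x).$$
Therefore $V^*_{T,N}\ge\Psi_T(0)\ge NL_{s_T}(1/N)\ge\kappa_N\sqrt{T/2}-6(1+\ln N)$. ∎

In this game, ties occur only under the uniform $P$, and $\Delta=\sqrt2$. Theorems 5 and 6 then give $\kappa_N/\sqrt2=c_N\le\mu_N$. So the two sides of (1) never differ by more than a factor of $\sqrt2$.

**Theorem 7** *In spherical betting, $\sigma_*>0$, and for every $N$,*
$$\sigma_*\mu_N\le c_N\le\sqrt{\tfrac m{m-1}}\ \sigma_*\mu_N .$$

**Proof.** Let $P_0$ be uniform, so that $\mathrm E_P\,\phi(d,Y)=\langle d,P-P_0\rangle$. If $P\ne P_0$, the only best reply is the normalized positive part of $P-P_0$. Under $P_0$ all decisions tie, and
$$\|d-d'\|_{P_0}^2\le|d-d'|^2/m\le2/m,$$
because $\langle d,d'\rangle\ge0$. Thus $\Delta^2\le2/m$, and Theorem 5 gives $c_N\le\mu_N/\sqrt m$. Taking $Q$ uniform on the coordinate vectors gives $\sigma_*^2\ge(m-1)/m^2$, which proves the upper bound. The lower bound is part of Theorem 5. ∎

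Hence, for each $N\ge2$, the ratio $c_N/\sigma_*$ over all games with $\sigma_*>0$ has maximum $\kappa_N$ and infimum $\mu_N$.
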